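# A Short Analysis of the Cache-to-Key Distance in Cache-Tries

Claude

*Autonomous unpublished manuscript*

## Abstract

Prokopec's cache-trie is a 16-way hash trie whose searches start from a cache aimed at the most inhabited pair of adjacent depths [1, 2]. Its constant running time rests on the theorem that the expected distance from the cache to a key is $O(1)$.

This report derives that theorem from a union bound, a count of prefixes and Markov's inequality. As in the original proof, hash codes are independent and uniform. If the cache targets the heaviest pair of an unbiased depth histogram, the expected absolute distance is less than 5, for every number of keys and every sample size. Expected $O(1)$ time follows for uncontended operations on an up-to-date cache, with cache maintenance not charged, as in the original analysis.

## A. Complexity Analysis

Our goal is the main theorem of [1], Theorem A.10. We fix a window of depths around $\log_{16} n$ and show that a key rarely falls outside it. The cache can miss the window only if a sizeable share of the histogram falls outside it, so this is rare as well. When neither misses, the key and the cache are close.

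The only earlier proof known to us is the one in [1]. It derives the exact depth distribution, bounds the weight of the best pair by solving a transcendental equation numerically, estimates two series to obtain the mean depth, and locates the best pair from the signs of a derivative. We need none of these steps, and we assume no result of [1].¹

**Definition A.1 (Key Depth).** Let the trie store a fixed set $S$ of $n\ge 1$ keys. The hash code of a key is an infinite sequence of hexadecimal digits, and all digits of all keys are independent and uniform.² The *depth* $D_x$ of a key $x$ is the length of the longest prefix that its code shares with the code of a key in $S\setminus\{x\}$, or $0$ if that set is empty. We write $p$ for the distribution of the depth of a uniformly chosen stored key.

For $x\in S$ this is the depth analyzed in [1]. For $x\notin S$ it is the depth at which $x$ would be inserted.

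**Definition A.2 (Cache Depth).** An *unbiased histogram* is a random probability distribution $H$ on the depths with $E[H(d)]=p(d)$ for all $d$. Negative integers have weight $0$. For a constant $\alpha\ge1$, a *cache depth with tolerance $\alpha$* is a random integer $C\ge0$ such that, for some unbiased histogram $H$,

$$H(d)+H(d+1)\le\alpha\,\big(H(C)+H(C+1)\big)\qquad\text{for all } d .$$

Choosing the most inhabited pair is the case $\alpha=1$. The histogram can be $p$ itself, the exact histogram of the trie, or the histogram of any fixed number of uniformly sampled keys. The samples need not be independent of each other.

The tolerance accounts for the adjustment rule in Figure 8 of [1], which moves the cache only for a gain by a factor above $1.5$. That rule leaves a cache depth with $\alpha=3/2$ if it compares pairs, and with $\alpha=3$ if it compares single depths.

Let $m$ be an integer nearest to $\log_{16}n$. For an integer $r\ge1$, define the *window*

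$$W_r=\{m-r,\ \dots,\ m+r-1\},$$

which is a union of $r$ pairs of adjacent integers.

It is classical that depths in a random trie are close to the logarithm of its size; see Knuth [3], Devroye [4] and Pittel [5]. We need only a crude form of this fact, which follows from two standard estimates.

**Lemma A.3.** *For every key $x$ and every $r\ge1$,*

$$\Pr[D_x\notin W_r]\le 5\cdot16^{-r}.$$

*Proof.* Let $j\ge1$. Each other key shares the first $j$ digits of $x$ with probability $16^{-j}$, so

$$\Pr[D_x\ge j]\le n\,16^{-j}.$$

If $D_x<j$, then $x$ is the only key of $S\cup\{x\}$ with its $j$-digit prefix. At most $16^j$ keys can be alone in this sense. The set $S\cup\{x\}$ has at least $n$ keys, and by symmetry they are equally likely to be alone. Hence

$$\Pr[D_x<j]\le 16^{j}/n,$$

which also holds trivially for $j\le0$.

Take $j=m+r$ in the first bound and $j=m-r$ in the second. Their sum is $(t+1/t)\,16^{-r}$, where $t=n/16^m\in[1/4,4]$, and $t+1/t\le5$. ∎

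The same lemma also controls the cache, because of a simple fact about plurality votes. If the winner lies outside a set of $r$ candidates, then at least a $1/(r+1)$ share of the votes lies outside that set. This fact appears in learning theory, for example as Lemma 11 of Hanneke, Mansouri, Pour, Shaeiri and Wang [6]. Our contribution is to apply it to the pairs that make up a window, and the proof below includes the variant that we need.

**Theorem A.4 (Constant Distance).** *Let the hash codes be as in Definition A.1, and let $C$ be a cache depth with tolerance $\alpha$. For every $n\ge1$ and every key $x$,*

$$E\,|D_x-C|<4+\alpha .$$

*Proof.* Fix $r\ge1$, and let $Z$ be the weight that $H$ puts outside $W_r$. Since $H$ is unbiased, Lemma A.3 gives $E[Z]\le5\cdot16^{-r}$.

Suppose that the pair $\{C,C+1\}$ is disjoint from $W_r$. Then it weighs at most $Z$, so each of the $r$ pairs that make up $W_r$ weighs at most $\alpha Z$. The total weight is $1$, so $1\le(\alpha r+1)Z$. By Markov's inequality,

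$$\Pr\big[\{C,C+1\}\cap W_r=\emptyset\big]\le5(\alpha r+1)\,16^{-r}.\tag{1}$$

If the pair meets $W_r$ and $D_x\in W_r$, then $|D_x-C|\le2r$. Adding (1) and Lemma A.3 therefore gives

$$\Pr\big[\,|D_x-C|>2r\,\big]\le5(\alpha r+2)\,16^{-r}.$$

We sum the tail probabilities two at a time, using $\sum_{r\ge1}r16^{-r}=16/225$ and $\sum_{r\ge1}16^{-r}=1/15$:

$$E\,|D_x-C|=\sum_{k\ge0}\Pr\big[\,|D_x-C|>k\,\big]\le2+10\sum_{r\ge1}(\alpha r+2)\,16^{-r}=\frac{10}{3}+\frac{32}{45}\,\alpha<4+\alpha .\qquad∎$$

This completes the proof of the main theorem, and the rest of the report draws its consequences.

The proof in [1] expresses unbiased sampling as the hypothesis $E[d_{cache}]=d^*$, where $d^*\ge 0$ maximizes $p(d)+p(d+1)$. It concludes that $E[d_{cache}]$ and the expected key depth differ by $O(1)$. We first recover that exact formulation.

**Corollary A.5.** *We have $E\,|D_x-d^*|<5$. Hence every random depth $d_{cache}$ with mean $d^*$ satisfies $\big|E[d_{cache}]-E[D_x]\big|<5$.*

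*Proof.* Apply Theorem A.4 with $H=p$, $C=d^*$ and $\alpha=1$, and use $|d^*-E[D_x]|\le E\,|D_x-d^*|$. ∎

A bound on the difference of the means is weaker than a bound on the mean distance. For example, a cache at depth $0$ or $2d^*$, with equal probability, has mean $d^*$ but is far from most keys when $n$ is large. The running time depends on the mean distance, which is what Theorem A.4 bounds.

The running time corollary of [1] charges an operation for the distance between the cache and the key. We make this accounting explicit, and we also charge for the nodes that an update creates or deletes.

**Definition A.6 (Cost Model).** The trie has an array node (`ANode`) for the empty prefix and for every prefix shared by at least two stored keys. The depth of a node is the length of its prefix. The cache has one array for each depth $1,\dots,C$, indexed by prefixes of that length. It is *up to date* if each entry points to the array node of its prefix when that node exists, and to no array node otherwise.

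An operation finds the last array node on the path of its key as in Figure 1. It pays $O(1)$ for each cache probe and for each node that it visits, creates or deletes. Operations run without contention, and the work of sampling and filling the cache is not charged.

```
def locate(x: KeyType): ANode =
  var j = C
  while (j > 0 ∧ cache[j][prefix(x, j)] ∉ ANode) j -= 1
  var cur = if (j > 0) cache[j][prefix(x, j)] else root
  while (cur[digit(x, j + 1)] ∈ ANode)
    cur = cur[digit(x, j + 1)]
    j += 1
  return cur
```

**Figure 1.** Uncontended Search, Abstracted from the Fast Lookup of [1]

**Corollary A.7 (Running Time).** *In the model of Definition A.6, with an up-to-date cache of constant tolerance, lookup, insert and remove take expected time $O(1)$ for every key $x$, present or absent.*

*Proof.* Let $A$ be the depth of the last array node on the path of $x$ in the trie of $S\setminus\{x\}$. In the trie of $S\cup\{x\}$ that depth is $D_x\ge A$, and the two tries differ by $D_x-A$ array nodes.

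The search moves from depth $C$ to depth $A$ or $D_x$, one depth per step. An update then changes $O(1+D_x-A)$ nodes at the end of the path. Every existing array node on the path was either visited or is one cache probe away. The total cost is therefore

$$O\big(1+|D_x-C|+(D_x-A)\big).$$

Theorem A.4 bounds the expectation of the middle term. For the last term, fix the other codes and reveal the digits of $x$ in order. Digit $A+1$ is the first after which at most one other key agrees with $x$. Each further digit preserves such an agreement with probability $1/16$. Hence

$$E[D_x-A]\le\sum_{k\ge0}16^{-k}=\frac{16}{15}.\tag{2}$$

All three terms thus have constant expectation. ∎

**Corollary A.8 (Memory Footprint).** *With the cache at depth $d^*$, the trie and the cache together occupy expected space $O(n)$.*

*Proof.* Insert the keys one at a time. By (2), the expected number of array nodes is at most $1+16n/15$.

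Next, apply (1) with $H=p$, $C=d^*$ and $\alpha=r=1$. The event in (1) is then deterministic and has probability at most $10/16$, so it does not occur. Thus $\{d^*,d^*+1\}$ meets $\{m-1,m\}$, and $16^{d^*}\le16^m\le4n$. The sizes of the cache arrays form a geometric series, so their sum is $O(n)$. ∎

---

¹ The safety, linearizability and lock-freedom results of [1] are separate from its complexity analysis, and we do not revisit them. We also do not rederive its numerical range for the weight of the best pair, which our proof does not need.

² The hash function is called universal in [1], but the derivation of the depth distribution there uses independent, uniform codes of unbounded length. Suppose only that any two distinct keys share their first $j$ digits with probability at most $16^{-j}$, for every $j$. Then Lemma A.3 and Theorem A.4 still hold for a uniformly chosen stored key $x$. The proofs are the same, with the random choice of $x$ replacing the symmetry.

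## References

[1] A. Prokopec. Analysis of Concurrent Lock-Free Hash Tries with Constant-Time Operations. arXiv:1712.09636, 2017.

[2] A. Prokopec. Cache-Tries: Concurrent Lock-Free Hash Tries with Constant-Time Operations. In *PPoPP 2018*. doi:10.1145/3178487.3178498.

[3] D. E. Knuth. *The Art of Computer Programming, Vol. 3: Sorting and Searching*, Section 6.3. Addison-Wesley, 1973.

[4] L. Devroye. A Note on the Average Depth of Tries. *Computing* 28 (1982), 367–371.

[5] B. Pittel. Paths in a Random Digital Tree: Limiting Distributions. *Advances in Applied Probability* 18 (1986), 139–155.

[6] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC Learning with Multiple Correct Answers. arXiv:2611.05133, 2026.
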